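# The cost of removing the diameter from complexity bounds for bilevel variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity bounds of Marques Alves, Chen and Fukuda (2025) for their inertial iteratively regularized extragradient method (IneIREG) depend on the diameter of the constraint set. We determine what it costs to remove this dependence. The operators are monotone and Lipschitz, and the unit ball around the starting point meets the lower-level solution set. We seek a point whose upper- and lower-level dual gaps, restricted to the ball of radius $r$, are at most $\varepsilon r^p$ and $\delta r^p$ for all $r\ge1$. For $1<p<3$, the dimension-free oracle complexity of this task is $\Theta(\delta^{-1}\varepsilon^{-2/(p-1)})$, for deterministic and randomized methods alike. For $p=2$, the growth in the classical single-level bound, the best common rate is therefore $k^{-1/3}$ rather than $k^{-1/2}$. The order $1/(\varepsilon\delta)$ of the compact case is recovered for $p>3$, and up to a logarithm for $p=3$. The upper bounds are attained without inertia. Two planar examples show that parameter choices which work on compact sets can fail on unbounded ones.

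Mathematics Subject Classification: 90C33, 49J40, 65K15, 68Q25.

## 1 Introduction

Let $F$ and $H$ be monotone Lipschitz maps on a closed convex set $\Omega\subset\mathbb R^n$, and let $X\subset\Omega$ be closed and convex. The bilevel variational inequality problem is

$$\text{find } x\in Q \text{ such that } \langle H(x),z-x\rangle\ge0\quad\text{for all } z\in Q,\tag{1}$$

where

$$Q:=\{x\in X\mid \langle F(x),z-x\rangle\ge0\ \text{ for all } z\in X\}.$$

Marques Alves, Chen and Fukuda [1] solve (1) by IneIREG, an inertial version of the method of Samadi and Yousefian [2]. Starting from $x_0=x_{-1}$, it computes

$$\begin{aligned}
w_k&=x_k+\alpha_k(x_k-x_{k-1}),\\
y_k&=P_X\big(w_k-\lambda_k(F+\eta_kH)(P_\Omega(w_k))\big),\\
x_{k+1}&=P_X\big(w_k-\lambda_k(F+\eta_kH)(y_k)\big).
\end{aligned}\tag{2}$$

By [1, Theorem 3.12], an ergodic mean of the $y_k$ has upper-level gap at most $\varepsilon$ and lower-level gap at most $\delta$ after $O(1/(\varepsilon\delta))$ iterations. The constant involves the diameter $D_X$ of $X$. However, the standing assumption of [1] does not require boundedness, and its traffic equilibrium example is posed on an orthant.

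For a single variational inequality the diameter is dispensable. After $k$ extragradient steps, the dual gap restricted to the ball of radius $r$ around $x_0$ is $O(r^2/k)$, simultaneously for all $r$. If $X$ contains a solution near $x_0$, the growth in $r$ is even linear [9]. We ask whether the bilevel bounds can be improved in the same way. They cannot, and the loss depends on the growth in $r$ that one is willing to accept.

**Main contributions.** Normalize the data as in Assumption 2.1. Let $\mathcal N_p(\varepsilon,\delta)$ be the worst-case number of operator evaluations, over all dimensions, needed to make the two restricted gaps at most $\varepsilon r^p$ and $\delta r^p$ for every $r\ge1$ (Definition 1.2).

(i) Theorems 3.3 and 4.5 give the following bounds as $\varepsilon,\delta\to0$, with constants depending only on $p$.

| Growth exponent | $\mathcal N_p(\varepsilon,\delta)$ |
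|---|---|
| $p=1$ | $+\infty$ |
| $1<p<3$ | $\Theta\big(\delta^{-1}\varepsilon^{-2/(p-1)}\big)$ |
| $p=3$ | between $\Omega\big(1/(\varepsilon\delta)\big)$ and $O\big(\log(1/\varepsilon)/(\varepsilon\delta)\big)$ |
| $p>3$ | $O\big(1/(\varepsilon\delta)\big)$ |

In particular, $\mathcal N_2(\varepsilon,\varepsilon)=\Theta(\varepsilon^{-3})$.

(ii) The lower bounds apply to all randomized first-order methods, even if (1) has a unique solution and that solution is known to lie in the unit ball. For deterministic methods they hold already for affine complementarity problems. For $p>1$ they also rule out replacing $D_X$ by the unknown radius of $Q$, even when $H$ is constant.

(iii) On one problem in the plane, the diminishing schedules $\eta_k=\eta_0(k+1)^{-b}$ of [1] have feasibility gap at least of order $k^{1-2b}/\log^3k$ (Proposition 5.1). On another, with $H$ strongly monotone, an inertial sequence allowed in [1] keeps the gap from settling for order $\eta^{-2}$ iterations (Proposition 5.2).

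**Related works.** The bounds in [1, 2, 4] are for bounded domains. Dvurechensky, Marschner, Shtern and Staudigl [3] obtain the rates of [1] for restricted gaps on unbounded domains, under a summability condition of Attouch–Czarnecki type [7]. Boţ, Chenchene, Csetnek and Hulett [5] prove last-iterate rates under a related condition. The continuous-time rates in [6] that avoid such a condition require an upper-level objective that is bounded below. We make none of these assumptions, and we know of no earlier lower bound that quantifies their absence.

Restricted gaps are due to Nesterov [8]. As in [1], we bound the upper-level gap from above only; two-sided accuracy is intractable even for simple bilevel optimization [10]. The cost of an unknown distance to the solution is studied for stochastic optimization in [11].

The lower bound uses two standard devices: a shift hidden by an adversarial rotation [12, 13], and a dead zone combined with a random rotation [14, 15]. The new element is their use to hide the direction in which $Q$ extends.

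**General notation and basic definitions.** We write $B_r$ for the closed Euclidean ball of radius $r$ around the origin, $P_C$ for the projection onto $C$, $e_j$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector.

**Definition 1.1 (Restricted dual gap).** For $r\ge1$,
$$\operatorname{Gap}_r(y,H,Q):=\sup_{x\in Q\cap B_r}\langle H(x),y-x\rangle,$$
and $\operatorname{Gap}_r(y,F,X)$ is defined likewise. We omit the subscript when the supremum is unrestricted.

A *first-order method* is given $X$, $\Omega$ and the tolerances. It queries $(F,H)$ at points of $\Omega$ and returns a point of $X$. Each query, and the output, is an arbitrary measurable function of the earlier answers and of a random seed.

**Definition 1.2.** Let $p\ge1$. A point $y\in X$ is an *$(\varepsilon,\delta)$-solution of order $p$* if
$$\operatorname{Gap}_r(y,H,Q)\le\varepsilon r^p\quad\text{and}\quad\operatorname{Gap}_r(y,F,X)\le\delta r^p\qquad\text{for all } r\ge1.$$
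We denote by $\mathcal N_p(\varepsilon,\delta)$ the least $k$ for which some method with at most $k$ queries returns such a point with probability at least $2/3$, on every instance satisfying Assumption 2.1 in every dimension.

**Organization of the paper.** Section 2 presents the algorithm and Section 3 analyzes it. Section 4 proves the lower bounds, with one lemma deferred to Appendix A. Section 5 contains the two examples, and Section 6 concludes.

## 2 The main algorithm and some preliminary results

**Assumption 2.1.**

(a) $X\subset\Omega\subset\mathbb R^n$ are closed and convex, and $x_0=0\in X$.

(b) $F,H:\Omega\to\mathbb R^n$ are monotone and $1$-Lipschitz, and $\|H(0)\|\le1$.

(c) $Q\cap B_1\neq\emptyset$.

This is only a choice of units. Given Lipschitz constants $L_F,L_H$ and a positive $R\ge\operatorname{dist}(x_0,Q)$, replace the operators by
$$\frac{F(x_0+Rx)}{L_FR}\qquad\text{and}\qquad\frac{H(x_0+Rx)}{\max\{L_HR,\|H(x_0)\|\}}.$$

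For $p>1$ and $\varepsilon,\delta\in(0,1]$, define
$$\ell:=\Big(\frac5\varepsilon\Big)^{1/(p-1)},\qquad
\psi(t):=\begin{cases}\ell,& p\le2\ \text{ or }\ t\le\ell,\\ \ell\,(\ell/t)^{1/(p-2)},&\text{otherwise.}\end{cases}$$

> **Algorithm 1.** Set $x_0=0$ and $\Lambda_0=0$. For $k=0,1,\dots$:
>
> 1. Let $\rho_k:=\max\{1,\|x_k\|/2\}$. If $\Lambda_k\ge\ell$ and $\varepsilon\Lambda_k\ge2\rho_k^{2-p}$, set $K:=k$ and return $\overline y:=\Lambda_K^{-1}\sum_{j<K}\gamma_jy_j$.
> 2. Otherwise let $\psi_k:=\psi(\Lambda_k)$, $\ \eta_k:=\delta/(64\psi_k)$, $\ \gamma_k:=\eta_k/4$ and $\Lambda_{k+1}:=\Lambda_k+\gamma_k$. Compute $y_k$ and $x_{k+1}$ by (2) with $\alpha_k=0$ and $\lambda_k=1/4$.

Three comments are in order.

(i) For $p\le2$, the algorithm is the method of [2] with a constant regularization parameter, smaller by a factor of order $\ell$ than in the compact case.

(ii) For $p>2$, the sequence $(\eta_k)$ is nondecreasing, whereas it is nonincreasing in [1]. If the algorithm has not stopped, the current iterate must be fairly close to $x_0$, and a larger $\eta_k$ becomes safe.

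(iii) Averages weighted by the regularization parameters also appear in [1, Section 4] and [5].

### 2.1 Preliminary results

The following is [1, Proposition 2.2] with $\alpha_k=0$, $\lambda_k=1/4$ and $L_F+\eta_kL_H\le2$. Its proof does not use boundedness.

**Proposition 2.2.** *If $\eta_k\le1$, then for all $x\in X$,*
$$\|x_k-x\|^2-\|x_{k+1}-x\|^2\ge\tfrac34\|x_k-y_k\|^2+\tfrac12\langle F(y_k),y_k-x\rangle+2\gamma_k\langle H(y_k),y_k-x\rangle.$$

**Lemma 2.3.** *If $\eta_j\le1$ for all $j<k$, then $\|x_k\|\le2+3\Lambda_k$. If also $\eta_k\le1$, then $\|y_k\|\le3\|x_k\|+4$.*

*Proof.* Take $x^\circ\in Q\cap B_1$, so that $\|H(x^\circ)\|\le2$. Put $d_j:=\|x_j-x^\circ\|$ and $s_j:=\|x_j-y_j\|$. By monotonicity,
$$\langle F(y_j),y_j-x^\circ\rangle\ge0,\qquad\langle H(y_j),y_j-x^\circ\rangle\ge-2(d_j+s_j).$$
Proposition 2.2 therefore gives
$$d_{j+1}^2+\tfrac34s_j^2\le d_j^2+4\gamma_j(d_j+s_j).\tag{3}$$
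Since $4\gamma_js_j-\frac34s_j^2\le\frac{16}3\gamma_j^2$, we get $d_{j+1}\le d_j+3\gamma_j$. Hence $d_k\le1+3\Lambda_k$, which proves the first claim.

As $4\gamma_k\le1$, (3) also gives $\frac34s_k^2-s_k\le d_k^2+d_k$. If $s_k>2(d_k+1)$, the left side would be at least $s_k^2/4>(d_k+1)^2$. Thus $s_k\le2d_k+2\le2\|x_k\|+4$. ∎

**Lemma 2.4.** *If Algorithm 1 does not stop at iteration $k$, then*
$$\psi_k\ge1,\qquad\|x_k\|\le5\psi_k,\qquad\Lambda_k<\overline\Lambda:=\max\{\ell,\ell^{p-1}\}.$$
*In particular, $\eta_k\le1$ throughout, and the algorithm stops.*

*Proof.* We use induction on $k$. Lemma 2.3 gives $\rho_k\le1+\frac32\Lambda_k$. If $\Lambda_k<\ell$, then $\psi_k=\ell\ge1$ and $\rho_k\le\frac52\ell$, so the claims hold.

Suppose $\Lambda_k\ge\ell$. For $p\le2$ we would have
$$2\rho_k^{2-p}\le5\Lambda_k^{2-p}=\varepsilon\ell^{p-1}\Lambda_k^{2-p}\le\varepsilon\Lambda_k,$$
and the algorithm would stop. So $p>2$, and the failure of the test gives
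$$1\le\rho_k^{p-2}<\frac{2}{\varepsilon\Lambda_k}\le\frac{\ell^{p-1}}{\Lambda_k}=\psi_k^{p-2}.$$
The three claims follow. Finally, $\gamma_k\ge\delta/(256\ell)$, so $\Lambda_k<\overline\Lambda$ cannot hold for every $k$. ∎

## 3 Iteration-complexity analysis of Algorithm 1

Assumption 2.1 is in force in this section. We write $\nu:=\delta/256$, so that $\gamma_k=\nu/\psi_k$.

**Proposition 3.1 (Optimality).** *For all $r\ge1$, $\ \operatorname{Gap}_r(\overline y,H,Q)\le\varepsilon r^p$.*

*Proof.* Let $x\in Q\cap B_r$. Proposition 2.2 and monotonicity give
$$2\gamma_k\langle H(x),y_k-x\rangle\le\|x_k-x\|^2-\|x_{k+1}-x\|^2.$$
Summing over $k<K$,
$$\Lambda_K\langle H(x),\overline y-x\rangle\le\langle x,x_K\rangle-\tfrac12\|x_K\|^2\le\|x_K\|\big(r-\tfrac12\|x_K\|\big).$$
If $r<\rho_K$, then $\rho_K=\|x_K\|/2$ and the right side is negative. Otherwise it is at most $2\rho_Kr\le2\rho_K^{2-p}r^p\le\varepsilon\Lambda_Kr^p$, by the stopping test. ∎

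**Proposition 3.2 (Feasibility).** *For all $r\ge1$, $\ \operatorname{Gap}_r(\overline y,F,X)\le\delta r$.*

*Proof.* Let $x\in X\cap B_r$ and $\varphi_k:=\|x_k\|^2-2\langle x_k,x\rangle$. Multiply the inequality of Proposition 2.2 by $\gamma_k$, use the monotonicity of $F$, and sum:
$$\tfrac12\Lambda_K\langle F(x),\overline y-x\rangle\le\sum_{k<K}\gamma_k(\varphi_k-\varphi_{k+1})+2\sum_{k<K}\gamma_k^2\langle H(y_k),x-y_k\rangle.\tag{4}$$

Since $\varphi_0=0$, the first sum equals
$$\sum_{k=1}^{K-1}(\gamma_k-\gamma_{k-1})\varphi_k-\gamma_{K-1}\varphi_K.$$
For $k<K$, Lemma 2.4 gives $\varphi_k\le35r\psi_k^2$. As $(\psi_k)$ is nonincreasing,
$$0\le(\gamma_k-\gamma_{k-1})\psi_k^2\le\nu(\psi_{k-1}-\psi_k).$$
Also $\gamma_{K-1}\le\nu$ and $-\varphi_K\le2r(2+3\Lambda_K)$. Since $\Lambda_K\ge\ell\ge1$, the first sum in (4) is at most
$$35r\nu\ell+10r\nu\Lambda_K\le45r\nu\Lambda_K.$$

For the second sum, monotonicity gives $-\langle H(y_k),y_k\rangle\le-\langle H(0),y_k\rangle\le\|y_k\|$. Lemmas 2.3 and 2.4 give $\|y_k\|\le19\psi_k$. Hence
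$$\langle H(y_k),x-y_k\rangle\le(1+\|y_k\|)r+\|y_k\|\le39r\psi_k,$$
and the last term of (4) is at most $78r\nu\Lambda_K$. Altogether, $\langle F(x),\overline y-x\rangle\le246\nu r\le\delta r$. ∎

**Theorem 3.3 (Optimality and Feasibility).** *Let Assumption 2.1 hold, and let $p>1$ and $\varepsilon,\delta\in(0,1]$. Algorithm 1 returns an $(\varepsilon,\delta)$-solution of order $p$ after $K\le257\,I/\delta$ iterations, each with two queries, where*
$$I\le\begin{cases}(5/\varepsilon)^{2/(p-1)},&1<p\le2,\\ (5/\varepsilon)^{2/(p-1)}/(3-p),&2<p<3,\\ (5/\varepsilon)\big(1+\frac12\log(5/\varepsilon)\big),&p=3,\\ (5/\varepsilon)(p-2)/(p-3),&p>3.\end{cases}$$

*Proof.* In view of Propositions 3.1 and 3.2, only $K$ remains to be bounded. Let $I:=\int_0^{\overline\Lambda}\psi(t)\,dt\ge\ell^2$. For $1\le k\le K-1$,
$$\int_{\Lambda_{k-1}}^{\Lambda_k}\psi(t)\,dt\ge\psi_k\gamma_{k-1}=\nu\frac{\psi_k}{\psi_{k-1}}\ge\nu(1+\log\psi_k-\log\psi_{k-1}).$$
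Summing, and using $\psi_0=\ell$ and Lemma 2.4, we get $I\ge\nu(K-1-\log\ell)$. Since $1+\log\ell\le I$, it follows that $K\le257I/\delta$.

Finally, $I=\ell^2$ for $p\le2$, while for $p>2$,
$$I=\ell^2\Big(1+\int_1^{\ell^{p-2}}s^{-1/(p-2)}\,ds\Big).$$
Evaluating the integral gives the stated bounds. ∎

**Remark 3.4.** For $p=2$, taking $\eta$ of order $k^{-b}$ with $1/2<b<1$ gives optimality $O(k^{-(1-b)})$ and feasibility $O(k^{-(2b-1)})$ after $k$ iterations. On compact sets, the corresponding pair in [1] is $O(k^{-(1-b)})$ and $O(k^{-b})$. The next section shows that no method avoids this loss.

## 4 Lower complexity bounds

Throughout this section, fix $r\ge2$, $\delta\in(0,1/100]$ and an integer $N$ with
$$1\le N\le\frac{r^2}{1200\,\delta}.\tag{5}$$
Put $\zeta:=\sqrt\delta$, and let $0\le\tau\le\zeta/(4N^{3/2})$.

We build two problems that $N-1$ queries cannot tell apart. Their sets $Q$ start near the origin and extend in different directions. A point that is nearly optimal for both must lie far from the origin, and it is then infeasible for one of them.

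### 4.1 The hard instances

Write $x=(u,z)\in\mathbb R^3\times\mathbb R^{n-3}$. Let $\Omega$ be either $B_r$ or $\mathbb R^n$, and let
$$X:=\{(u,z)\in\Omega\mid u\ge0\}.$$
Let $U=(U_1,\dots,U_N)$ consist of $(n-3)\times3$ matrices whose $3N$ columns are orthonormal. To each $x$ we associate the vectors
$$z_0:=\frac u{\sqrt N}+(N+1)\tau\mathbf 1,\qquad z_i:=U_i^\top z\quad(1\le i\le N)$$
in $\mathbb R^3$. Let $S$ apply $t\mapsto\operatorname{sign}(t)\max\{|t|-\tau,0\}$ to each coordinate. For $M=\operatorname{diag}(m_1,m_2,m_3)$ with $m_1,m_2\in[0,1]$ and $m_3\in[0,1/2]$, define
$$F_{M,U}(u,z):=\frac12\Big(\frac{u-e_3/4}{N}-\frac{MS(z_N)}{\sqrt N},\ \ z-\sum_{i=1}^NU_iS(z_{i-1})\Big).$$
This map is affine when $\tau=0$. For $u\in\mathbb R^3_+$, set
$$x(u):=\Big(u,\ \sum_{i=1}^NU_i\Big(\frac u{\sqrt N}+(N+1-i)\tau\mathbf 1\Big)\Big).$$
Then
$$\|x(u)\|\le\sqrt2\|u\|+\sqrt3N^{3/2}\tau\le\sqrt2\|u\|+\zeta/2.\tag{6}$$

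**Lemma 4.1.** *The map $F=F_{M,U}$ is monotone and $1$-Lipschitz, and*
$$Q=\{x(u)\mid u\ge0,\ u=e_3/4+Mu\}\cap\Omega.$$
*In particular, $Q\cap B_1$ contains $x^*:=x\big(e_3/(4-4m_3)\big)$.*

*Proof.* Let $W(u,z):=(u/\sqrt N,z)$. Then $F=\frac12W(\mathrm{Id}-T)W$, where
$$T(v,z):=\Big(\frac{e_3}{4\sqrt N}+MS(z_N),\ \ U_1S\big(v+(N+1)\tau\mathbf 1\big)+\sum_{i=2}^NU_iS(z_{i-1})\Big).$$
The map $T$ is nonexpansive, because it sends the orthogonal blocks $v,z_1,\dots,z_N$ nonexpansively into mutually orthogonal subspaces. So $\frac12(\mathrm{Id}-T)$ is firmly nonexpansive. Since $W$ is symmetric and $\|W\|\le1$,
$$\langle F(x)-F(x'),x-x'\rangle\ge\|F(x)-F(x')\|^2.\tag{7}$$
Thus $F$ is monotone and $1$-Lipschitz.

Let $u\ge0$. The second block of $F(x)$ vanishes exactly when $z=\sum_iU_iz_i$ and $z_i=S(z_{i-1})$ for all $i$, that is, when $x=x(u)$. In that case $S(z_N)=u/\sqrt N$, so the first block vanishes exactly when $u=e_3/4+Mu$.

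Hence $F(x^*)=0$, and $x^*\in X\cap B_1$ by (6). For any $x\in Q$, (7) gives $\|F(x)\|^2\le\langle F(x),x-x^*\rangle\le0$. So $Q$ is the set of zeros of $F$ in $X$. ∎

**Lemma 4.2 (Feasibility).** *Let $y=(a,z)\in X$ satisfy $\|U_N^\top z\|_\infty\le\tau$. If $m_ja_j\ge r/8$ for some $j\in\{1,2\}$, then $\operatorname{Gap}_1(y,F_{M,U},X)>\delta$.*

*Proof.* Let $x:=x^*-(\zeta+2\tau)(0,U_Ne_j)$. We have $\zeta+2\tau\le3\zeta/2$, so (6) gives $\|x\|\le\sqrt2/2+2\zeta<1$. Thus $x\in X\cap B_1$.

Passing from $x^*$ to $x$ changes the $j$-th coordinate of $z_N$ from $\tau$ to $-\zeta-\tau$, and leaves all other coordinates of $z_0,\dots,z_N$ unchanged. Therefore
$$F_{M,U}(x)=\tfrac12\big(m_j\zeta e_j/\sqrt N,\ -(\zeta+2\tau)U_Ne_j\big).$$
The $j$-th coordinate of the $u$-part of $x$ is zero. Using (5), we obtain
$$\langle F_{M,U}(x),y-x\rangle\ge\frac12\Big(\frac{m_ja_j\zeta}{\sqrt N}-(\zeta+2\tau)^2\Big)\ge\frac12\Big(\frac{\sqrt{1200}}8-\frac94\Big)\zeta^2>\delta.\qquad∎$$

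Now fix $H$, independent of $M$ and $U$, and a method that makes at most $N-1$ queries. Call a run *blind* if the output $y=(a,z)$ on $F_{M,U}$ is the same for all $M$ and satisfies $\|U_N^\top z\|_\infty\le\tau$. Blindness is a property of $U$ and the seed.

**Lemma 4.3.**

(a) *If the method is deterministic, $\tau=0$ and $n=4N+3$, then the run is blind for some $U$.*

(b) *If $\Omega=B_r$, $\tau>0$, $n$ is large enough and $U$ is uniformly random, then the run is blind with probability at least $9/10$.*

The proof is in Appendix A.

### 4.2 Lower bounds for all first-order methods

**Theorem 4.4.** *Let $r\ge2$, $0<\delta\le1/100$, and let $N$ satisfy (5). Consider a first-order method with at most $N-1$ queries and output $y$.*

(a) *There is an instance satisfying Assumption 2.1 on which the inequalities*
$$\operatorname{Gap}_r(y,H,Q)\le r/128\quad\text{and}\quad\operatorname{Gap}_1(y,F,X)\le\delta\tag{8}$$
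*hold together with probability less than $2/3$. In this instance $H$ is affine, and (1) has a unique solution, which lies in $B_1$.*

(b) *There is an instance satisfying Assumption 2.1, with $H$ constant, for which one of the following holds:*

- *$Q\subset B_r$, and $\operatorname{Gap}(y,H,Q)\le r/128$ has probability less than $2/3$;*
- *$Q\subset B_1$, and $\operatorname{Gap}_1(y,F,X)\le\delta$ has probability less than $2/3$.*

*If the method is deterministic, $F$ can be taken affine. In (a) one can then also take $\Omega=\mathbb R^n$ and $X=\mathbb R^3_+\times\mathbb R^{n-3}$.*

*Proof.* In each part we give two matrices $M$ and show that a blind run cannot succeed for both. For a deterministic method, the claim then follows from Lemma 4.3(a). For a randomized method, take $\Omega=B_r$ and $\tau>0$. By Lemma 4.3(b), the two success probabilities, averaged over $U$, sum to at most $11/10$. So one of them is less than $2/3$ for some $U$.

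(a) Let
$$H(u,z):=\tfrac12\Big(\big(u_3-\tfrac7{16},\ \tfrac5{16}-u_3,\ u_2-u_1\big),\ 0\Big).$$
Its linear part is skew-symmetric with norm $1/\sqrt2$, and $\|H(0)\|<1$. Take
$$M_1:=\operatorname{diag}(1,0,\tfrac12),\qquad M_2:=\operatorname{diag}(0,1,0).$$
By Lemma 4.1, the corresponding sets $Q$ consist of the points of $\Omega$ of the form
$$x^1(t):=x(te_1+e_3/2)\quad\text{and}\quad x^2(t):=x(te_2+e_3/4),\qquad t\ge0,$$
respectively. At these points the $u$-part of $H$ equals $\frac12(\frac1{16},-\frac3{16},-t)$ and $\frac12(-\frac3{16},\frac1{16},t)$. Thus
$$\langle H(x^j(t)),x^j(t')-x^j(t)\rangle=(t'-t)/32,$$
and $x^j(0)\in B_1$ is the only solution of (1) in instance $j$.

Let $y=(a,z)$ be the output of a blind run, and take $t:=r/2\ge1$. By (6), $x^j(t)\in B_r$. We compute
$$\begin{aligned}
\langle H(x^1(t)),y-x^1(t)\rangle&=\tfrac1{32}(a_1-3a_2-t)-\tfrac t2\big(a_3-\tfrac12\big),\\
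\langle H(x^2(t)),y-x^2(t)\rangle&=\tfrac1{32}(a_2-3a_1-t)+\tfrac t2\big(a_3-\tfrac14\big).
\end{aligned}$$
The sum of these two numbers is $(t-a_1-a_2)/16$. If the first inequality of (8) holds in both instances, the sum is at most $t/32$. Then $a_1+a_2\ge r/4$, so $a_j\ge r/8$ for some $j\in\{1,2\}$. The $j$-th diagonal entry of $M_j$ is $1$. By Lemma 4.2, the second inequality of (8) fails in instance $j$.

(b) Take $\Omega=B_r$ and $H\equiv(-e_1,0)$, with the matrices $M_1$ and $M_3:=\operatorname{diag}(\frac12,0,0)$. For $M_1$ we have $x^1(r/2)\in Q\subset B_r$, so $\operatorname{Gap}(y,H,Q)\ge r/2-a_1$. Success there forces $a_1\ge r/4$. For $M_3$ we have $Q=\{x(e_3/4)\}\subset B_1$, and Lemma 4.2 then gives $\operatorname{Gap}_1(y,F,X)>\delta$. ∎

**Theorem 4.5.** *Let $0<\delta\le1/100$. If $p>1$ and $0<\varepsilon\le2^{-p-6}$, then*
$$\mathcal N_p(\varepsilon,\delta)\ge\frac{(128\,\varepsilon)^{-2/(p-1)}}{1200\,\delta}-1.\tag{9}$$
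*If $0<\varepsilon\le1/128$, then $\mathcal N_1(\varepsilon,\delta)=+\infty$.*

*The bound (9) also holds for methods that need only guarantee, for constant $H$ and bounded $Q$,*
$$\operatorname{Gap}(y,H,Q)\le\varepsilon R_Q^p\quad\text{and}\quad\operatorname{Gap}_{R_Q}(y,F,X)\le\delta R_Q^p,\tag{10}$$
*where $R_Q:=\max\{1,\sup_{x\in Q}\|x\|\}$ is not given to the method.*

*Proof.* For $p>1$, take $r:=(128\varepsilon)^{-1/(p-1)}\ge2$, so that $\varepsilon r^p=r/128$. Every $(\varepsilon,\delta)$-solution of order $p$ satisfies (8), and (9) follows from Theorem 4.4(a). For $p=1$, the same argument applies with every $r\ge2$.

Finally, (10) implies $\operatorname{Gap}(y,H,Q)\le r/128$ when $Q\subset B_r$, and $\operatorname{Gap}_1(y,F,X)\le\delta$ when $Q\subset B_1$. So Theorem 4.4(b) gives the last claim. ∎

**Remark 4.6.**

(i) Algorithm 1 satisfies (10) without knowing $R_Q$. For $1<p<3$ it therefore has optimal order for both criteria, and no use of inertia can improve that order.

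(ii) The lower bound tests feasibility only on $B_1$, while Proposition 3.2 gives linear growth in $r$. The exponent is thus determined by the growth allowed at the upper level.

(iii) It is essential that the relevant radius is not supplied in advance. For a single given radius $r$, one can replace $X$ by $X\cap B_r$ and apply [1].

## 5 Two examples in the plane

We now run IneIREG with the parameters and ergodic means of [1] on $X=\Omega=\mathbb R^2$, from $x_0=0$. Both instances satisfy Assumption 2.1. They do not contradict [1], whose bounds are infinite here, but they show that compactness is needed for its conclusions.

### 5.1 Example 1: diminishing regularization

Let $\omega(v):=v/\log(1/v)$ for $0<v\le e^{-2}$, and $\omega(0):=0$. With $L:=\log(1/v)$, we have $\omega'(v)=L^{-1}+L^{-2}\le3/4$, which increases with $v$. So $\omega$ is convex. Define
$$C:=\{(u,v)\mid0\le v\le e^{-2},\ -1\le u\le-\omega(v)\},\qquad F:=P_C,\qquad H\equiv-e_2.$$
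The set $Q$ is the normal cone of $C$ at $0$, namely $\{q\mid q_1\ge0,\ q_2\le0\}$. The starting point already solves (1). The geometry resembles the classical duality-gap example attributed to Duffin.

**Proposition 5.1.** *Let $\eta_j=\eta_0(j+1)^{-b}$ with $0<\eta_0\le1$ and $0<b<1$. Suppose that $0<\underline\lambda\le\lambda_j\le1$, $\alpha_j\ge0$ and $\sum_j\|w_j-x_j\|^2/\eta_j<\infty$, as is the case under the hypotheses of [1, Theorem 3.8]. Let $\overline y_k:=\sum_{j<k}\lambda_jy_j/\sum_{j<k}\lambda_j$. Then there is $c>0$ such that, for all large $k$,*
$$\operatorname{Gap}_1(\overline y_k,F,X)\ge\frac{c\,k^{1-2b}}{\log^3k}\qquad\text{and}\qquad\operatorname{dist}(\overline y_k,Q)\ge\frac{c\,k^{1-b}}{\log^3k}.$$

*Proof.* We have $x_{j+1}-w_j=\lambda_j(\eta_je_2-F(y_j))$. Since $C\subset B_2$, both $\|x_{j+1}-w_j\|$ and $\|y_j-w_j\|$ are at most $3$. The first coordinate of $F$ is nonpositive. By induction, the first coordinate of $x_j$ is nondecreasing and that of $y_j$ is nonnegative. By the Cauchy–Schwarz inequality,
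$$E_k:=\sum_{j<k}\|w_j-x_j\|=O(k^{(1-b)/2}).$$

Fix a large $k$, and put $v:=\eta_k/2$, $L:=\log(1/v)$ and $\theta:=\omega'(v)$. Let
$$a:=(-\omega(v),v),\qquad\mathbf n:=(1,\theta),\qquad\mathbf t:=(-\theta,1).$$
The vectors $\mathbf n$ and $\mathbf t$ are orthogonal and have norm at most $2$. We bound $y_j$ from below in both directions, for $j<k$.

By convexity, the maximum of $\langle\mathbf n,\cdot\rangle$ over $C$ is $\langle\mathbf n,a\rangle=v/L^2\le\theta v$. Since $\eta_j\ge2v$, we get $\langle\mathbf n,x_{j+1}-w_j\rangle\ge\underline\lambda\theta v$. Hence
$$\langle\mathbf n,y_j\rangle\ge j\underline\lambda\theta v-2E_k-6.\tag{11}$$

Next, suppose that $y_j=(s_1,s_2)$ satisfies $\langle\mathbf t,y_j\rangle\le0$. As $s_1\ge0$, we have $F(y_j)=(-\omega(v'),v')$, where $v'$ minimizes the convex function $(s_1+\omega(\cdot))^2+(s_2-\cdot)^2$. Its derivative at $v$ is $2(\theta s_1-s_2+\theta\omega(v)+v)>0$, so $v'\le v$. Thus $\langle\mathbf t,F(y_j)\rangle\le2v\le\eta_j$, and $\langle\mathbf t,x_{j+1}\rangle\ge\langle\mathbf t,w_j\rangle$.

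If instead $\langle\mathbf t,y_j\rangle>0$, then $\langle\mathbf t,x_{j+1}\rangle\ge-12$. Induction gives $\langle\mathbf t,x_j\rangle\ge-12-2E_j$, and so
$$\langle\mathbf t,y_j\rangle\ge-18-2E_k.\tag{12}$$

Now $(1+\theta^2)a=(v/L^2)\,\mathbf n+(v+\theta\omega(v))\,\mathbf t$ and $\theta\ge1/L$. Averaging (11) and (12), we find constants $c_1,c_2>0$ such that, for large $k$,
$$\langle a,\overline y_k\rangle\ge\frac{c_1kv^2}{L^3}-O\big(v(1+E_k)\big)\ge\frac{c_2k^{1-2b}}{\log^3k}.$$
Since $F(a)=a$ and $\|a\|\le2v$, testing the gap at $a$ gives the first claim. The second follows because $\langle a,q\rangle\le0$ for all $q\in Q$. ∎

Thus the feasibility rate $O(k^{-b})$ fails for every $b$, and the gap diverges for $b<1/2$. For $b=1/2$, the value used on the orthant in [1], no power rate holds.

### 5.2 Example 2: inertia under strong monotonicity

Identify $\mathbb R^2$ with $\mathbb C$, and let $F(x):=i(x-1)$ and $H(x):=x-1$. Then $Q=\{1\}$, and $H$ is $1$-strongly monotone. Take $\eta_k\equiv\eta$, $\lambda_k\equiv\lambda:=1/(1+2\eta)$ and
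$$\beta:=\Big(\frac1{1-\lambda^2(1+\eta)^2}+\frac1{2\lambda\eta}\Big)^{-1}=\eta+O(\eta^2),\qquad\alpha_k:=(1-\beta)^k.$$
These parameters satisfy [1, Assumptions 4.3 and 4.8]. As in [1, Section 4], let $\overline y_k$ be the mean of $y_0,\dots,y_{k-1}$ with weights proportional to $(1-\beta)^{-j}$. On a compact set, [1, Theorem 4.20] bounds both gaps by $O(\eta)$ for all $k$ beyond a threshold of order $\eta^{-1}\log(1/\eta)$.

**Proposition 5.2.** *For all sufficiently small $\eta>0$ and all $k$ with $2/\eta\le k\le1/(100\eta^2)$,*
$$\max\big\{\operatorname{Gap}_2(\overline y_k,F,X),\ \operatorname{Gap}_2(\overline y_{k+1},F,X)\big\}\ge e^{1/(20\eta)}.$$
*With $\alpha_k\equiv0$ instead, $|\overline y_k-1|\le2k(1-\beta)^{k-1}$ for all $k\ge1$.*

*Proof.* Put $\xi_k:=x_k-1$, $\sigma:=\lambda(i+\eta)$ and
$$m:=1-\sigma+\sigma^2=-i+(3+4i)\eta+O(\eta^2).$$
For small $\eta$, we have $e^{-5\eta}\le|m|\le1-\beta$ and $1\le|1-\sigma|\le2$. The iteration reads
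$$y_k-1=(1-\sigma)(w_k-1),\qquad\xi_{k+1}=m(w_k-1).$$
Without inertia, $|y_j-1|\le2(1-\beta)^j$, and the last claim follows.

With inertia, $\xi_1=m\xi_0$ and $\xi_{k+1}=mc_k\xi_k$, where $c_k:=1+\alpha_k(1-q_k)$ and $q_k:=\xi_{k-1}/\xi_k$. We claim that $\operatorname{Re}q_k\le2/3$ for all $k\ge1$. This holds for $q_1=1/m=i+O(\eta)$. If it holds for $q_k$, then $\operatorname{Re}c_k\ge1+\alpha_k/3$, and so
$$\operatorname{Re}q_{k+1}=\operatorname{Re}\frac1{mc_k}\le\frac{|\operatorname{Im}c_k|}{1+(\operatorname{Im}c_k)^2}+O(\eta)\le\frac12+O(\eta)\le\frac23.$$

Consequently $|c_j|\ge1+\alpha_j/3\ge e^{\alpha_j/4}$ for $j\ge1$. In the stated range of $k$, we have $\sum_{j=1}^k\alpha_j\ge1/(2\eta)$ and $5\eta(k+1)\le1/(16\eta)$. Therefore
$$|y_k-1|\ge|\xi_{k+1}|\ge\exp\Big(\tfrac14\sum_{j=1}^k\alpha_j-5\eta(k+1)\Big)\ge e^{1/(16\eta)}.$$
The mean $\overline y_{k+1}$ is a convex combination of $\overline y_k$ and $y_k$, with weight at least $\beta$ on $y_k$. Hence
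$$|\overline y_k-1|+|\overline y_{k+1}-1|\ge\beta e^{1/(16\eta)}.$$
To conclude, note that $\operatorname{Gap}_2(y,F,X)\ge\sup_{|x-1|\le1}\langle i(x-1),y-1\rangle=|y-1|$. ∎

## 6 Conclusions

In high dimension, no first-order method can remove the diameter from the bounds of [1] at no cost. Keeping the order $1/(\varepsilon\delta)$ requires an upper-level error that grows at least cubically with the radius, and any exponent above three suffices. For exponents between one and three, the regularized extragradient method without inertia has optimal order. We do not know whether the logarithm at $p=3$ is needed, and we have not proved a matching lower bound for $p>3$.

## A Proof of Lemma 4.3

We may assume that the method makes exactly $N-1$ queries. Define a reference run in which the value of $F$ at the $i$-th query is replaced by
$$\widehat F_i(u,z):=\frac12\Big(\frac{u-e_3/4}N,\ \ z-\sum_{l=1}^iU_lS(z_{l-1})\Big).$$
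Let $z^1,\dots,z^{N-1}$ be the $z$-parts of its queries, and let $z^N$ be the $z$-part of its output. The map $\widehat F_i$ involves only $U_1,\dots,U_i$. So $z^i$ is determined by the seed and $U_1,\dots,U_{i-1}$.

Suppose that
$$\|U_l^\top z^i\|_\infty\le\tau\qquad\text{for all } 1\le i\le l\le N.\tag{13}$$
Then at the $i$-th query $S(z_l)=0$ for all $l\ge i$, so $\widehat F_i$ and $F_{M,U}$ agree there for every $M$. By induction, the actual run coincides with the reference run for every $M$. Together with (13) for $i=l=N$, this shows that the run is blind.

(a) Choose $U_1,U_2,\dots$ in turn. Take the columns of $U_l$ orthonormal, and orthogonal to $z^1,\dots,z^l$ and to all earlier columns. These are at most $4N-3$ vectors in $\mathbb R^{4N}$, so the choice is possible. Then (13) holds with $\tau=0$.

(b) Condition on the seed and on $U_1,\dots,U_{i-1}$. For $l\ge i$, each column of $U_l$ is uniform on the unit sphere of a subspace of dimension at least $n-3N$. Since $\|z^i\|\le r$, its inner product with $z^i$ has second moment at most $r^2/(n-3N)$. By Markov's inequality and a union bound, (13) fails with probability at most
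$$\frac{3N^2r^2}{\tau^2(n-3N)},$$
which is at most $1/10$ for large $n$. ∎
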